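# STATISTICAL AND COMPUTATIONAL LIMITS TO ASSESSING EXPRESSION CHANGES IN THE SINGLE-CELL COMPOSITIONAL MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the compositional model for single-cell RNA-seq, a gene's expression is a negative binomial mixture over $K$ cell subtypes, and only the mixing proportions depend on the condition. We study tests of equal distribution from $n$ cells in each of two conditions, with subtype labels given and the shape parameter known. The smallest uniformly detectable Hellinger distance from the null is $(K/n)^{1/2}$, up to a power of $\log K$. We give a polynomial-time test that detects distances of order $(K/n)^{1/3}$, and prove that no polynomial-time test improves on this by a factor $n^\epsilon$. This lower bound assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$ when $K$ is at least a power of $n$, and the randomized exponential time hypothesis when only $K/\log n\to\infty$. It allows arbitrarily large subtype means, and holds with bounded means when $K\le n^{1/7}$.

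## 1. Introduction

Single-cell experiments reveal the subtypes that make up a tissue, and this structure should help in deciding which genes respond to a change of condition. Methods such as MAST[1] and scDD[2] make no explicit use of it. Ma, Korthauer, Kendziorski and Newton[3] proposed a compositional model in which a condition acts only on subtype frequencies. A gene is then unchanged exactly when every block of subtypes sharing a mean keeps its aggregate frequency. Their method, scDDboost, scores a gene by summing over all partitions of the $K$ subtypes, using EBSeq[4] for the means.

The model is most plausible when subtypes are fine, but the sum is infeasible for large $K$. The authors of [3] close by calling for a faster calculation, perhaps by discarding improbable partitions, and pruning schemes followed[5, 6]. General exact methods for partition sums take exponential time[7]. Dynamic programming over ordered data finds modal partitions in certain univariate models[8], but it does not account for frequency constraints. It has remained unknown whether any fast method can keep the power of a search over all partitions.

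We show that, under standard complexity assumptions, none can, and we determine the exponent of the loss. Suppose that there are $n$ cells per condition, that subtype labels are given, and that the negative binomial shape is known. Measure an effect by its Hellinger distance $\rho$ from the null hypothesis.

| Class of tests | Smallest uniformly detectable $\rho$ |
|---|---|
| ignoring subtype labels, for $K\ge\log n$ | at least of order $1/\log n$ |
| using labels, in polynomial time | $(K/n)^{1/3}$, up to $n^{\epsilon}$ |
| using labels, in unlimited time | $(K/n)^{1/2}$, up to a power of $\log K$ |

The lower bound in the middle row assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$ if $K$ is at least a power of $n$, and the randomized exponential time hypothesis if only $K/\log n\to\infty$. It uses unbounded means once $K>n^{1/7}$. Roughly, a fast test needs $K/\rho^3$ cells where a slow one needs $K/\rho^2$. The best fast rate is attained by a simple pruning rule, and the gap reduces to logarithmic factors when no subtype is rare.

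Gaps of this kind are usually derived from average-case conjectures such as planted clique[9, 10]. The closest results under worst-case assumptions concern sparse regression with a constructed design[11] and PAC learning of constructed concept classes[12]. Qiao[13] studies the hardness of another distance to a null set, the distance from calibration. Our lower bound applies to every randomized polynomial-time test in an existing applied model.

Several tools are borrowed. We select centers by the greedy rule of Mettu and Plaxton[14], compare priors by moment matching[15], and use Prouhet's equal sums of powers[16] and digit encodings of packing problems[17]. The idea of simulating data without knowing a witness comes from zero-knowledge proofs[18]. The new ingredients are a pruning inequality (Theorem 1) and a hard packing problem whose solutions have known low-order moments (Lemma 3).

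## 2. Modeling

2.1. **Data structure, sampling model, and parameters.** Fix one gene, and let $2\le K\le n$. Cells are independent, with $n$ in each condition. Cell $c$ has condition $y_c\in\{1,2\}$ and subtype $z_c\in\{1,\dots,K\}$. The subtype is drawn from a probability vector $\phi$ in the first condition and from $\psi$ in the second. Given $z_c=k$, the count $X_c$ has law $F_{\mu_k}$, where

$$F_\mu(x)=\binom{x+\sigma-1}{x}q^x(1-q)^\sigma,\qquad q=\frac{\mu}{\mu+\sigma}.$$

The parameter is $\theta=(\phi,\psi,\mu)$, with $\mu\in[0,\infty)^K$. The shape $\sigma$ is a fixed, known, positive rational. Constants $c,C,C_0,K_0$ depend only on $\sigma$ unless stated otherwise. As in the core algorithm of [3], the input is $(X,y,z)$.

The gene is *equivalently distributed* (ED) if $\sum_k\phi_kF_{\mu_k}=\sum_k\psi_kF_{\mu_k}$. For a set $b$ of subtypes, write $\Phi_b=\sum_{k\in b}\phi_k$ and $\Psi_b=\sum_{k\in b}\psi_k$. For a vector $v$, let $\pi(v)$ be the partition into its level sets. Negative binomial laws with distinct means are linearly independent, so, as in Theorem 1 of [3],

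$$\theta\in\mathrm{ED}\iff \Phi_b=\Psi_b\quad\text{for all } b\in\pi(\mu).$$

Let $P^j_\theta$ be the law of $(z_c,X_c)$ in condition $j$, and put

$$H^2(\theta,\theta')=\sum_{j=1}^2\sum_{k,x}\Big(\sqrt{P^j_\theta(k,x)}-\sqrt{P^j_{\theta'}(k,x)}\Big)^2,\qquad \rho(\theta)=\inf_{\theta'\in\mathrm{ED}}H(\theta,\theta').$$

This is the natural effect size, since even a valid test designed for a single $\theta$ needs at least of order $\rho(\theta)^{-2}$ cells. A test *has radius* $r$ if it rejects with probability at most $0.05$ throughout ED, and at least $0.95$ wherever $\rho\ge r$. Running time is measured against the binary length of the data.

2.2. **Method structure and pruning.** Put $p_k=\phi_k+\psi_k$, and let $u_k=\operatorname{arsinh}\sqrt{\mu_k/\sigma}$ be the variance-stabilized means. To reach the null, we may move the $u_k$ to common centers and then equalize the block frequencies. For $v\in\mathbb R^K$ define

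$$\operatorname{cost}(v)=\sum_kp_k(u_k-v_k)^2+\sum_{b\in\pi(v)}I(b),\qquad I(b)=\big(\sqrt{\Phi_b}-\sqrt{\Psi_b}\big)^2 .$$

We call the two sums *movement* and *imbalance*. By Cauchy–Schwarz, merging blocks never increases imbalance. Hence

$$D(\theta):=\min_v\operatorname{cost}(v)=\min_\pi\sum_{b\in\pi}\Big\{\min_m\sum_{k\in b}p_k(u_k-m)^2+I(b)\Big\}.\tag{1}$$

**Proposition 1.** *For every $\theta$, $\ \rho^2(\theta)/(1+\sigma)\le D(\theta)\le C_0\,\rho^2(\theta)$.*

Call $v$ *adjacent* if there is a set of centers $M\subseteq\{u_1,\dots,u_K\}$ such that each $v_k$ is either the largest center $\le u_k$ or the smallest center $\ge u_k$. Blocks may interleave, but no subtype passes over a center. Let $D^*(\theta)$ be the least cost of an adjacent vector.

**Theorem 1.** *For every $K$ and $\theta$, $\ D(\theta)\le D^*(\theta)\le 1500\,D(\theta)^{2/3}$.*

Let $t_k$ be the number of sampled cells of subtype $k$. Let $\hat\theta$ consist of the empirical frequencies and the pooled subtype means, with $\hat\mu_k=0$ if $t_k=0$. For a level $0<\alpha\le0.05$, set

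$$\eta^2=\frac{5K+2\log(2/\alpha)}{n},\qquad \log\cosh\hat\Delta=\frac{\log(4K/\alpha)}{2\sigma\min_kt_k},$$

with $\hat\Delta=\infty$ if some $t_k=0$.

---

**Algorithm 1** Adjacent-center test

**Input:** counts $X$, conditions $y$, subtype labels $z$, level $\alpha$

**Output:** a decision on differential distribution

1. Compute $\hat\theta$, $\eta$ and $\hat\Delta$, and sort the $\hat u_k$.
2. Compute $D^*(\hat\theta)$ by dynamic programming from left to right (Appendix B).
3. Reject ED if $D^*(\hat\theta)>\min\{1500\,(C_0\eta^2)^{2/3},\ 32\hat\Delta^2+2\eta^2\}$.

---

## 3. Operating Characteristics

3.1. **Unlimited computation.** We first quantify what the subtype labels provide.

**Theorem 2.**

*(a) The test that rejects when $D(\hat\theta)>C_0\eta^2$ has level $\alpha$, and power at least $1-\alpha$ wherever $\rho\ge C\eta$. For $\alpha=0.05$ it has radius $C(K/n)^{1/2}$. Given $\hat\theta$, it takes $O(K3^K)$ arithmetic operations.*

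*(b) If $K\ge K_0$, no test has radius $c\,(K/n)^{1/2}/\log^4K$.*

*(c) If $K\ge\log n$, no test based only on $(X,y)$ has radius $c/\log n$.*

3.2. **The pruned test.**

**Theorem 3.** *Algorithm 1 takes $O(K^2n^4)$ arithmetic operations. It has level $\alpha$, and power at least $1-\alpha$ wherever $\rho\ge C\eta^{2/3}$. For $\alpha=0.05$ it has radius $C(K/n)^{1/3}$, and it also has power at least $0.95$ wherever*

$$\rho(\theta)\ge C\Big(\frac{\log K}{n\min_kp_k}\Big)^{1/2}.\tag{2}$$

No separation between subtype means is assumed. If every $p_k$ is of order $1/K$, then (2) matches Theorem 2(a) up to $\sqrt{\log K}$. To control the familywise error over $G$ genes, use level $\alpha/G$, which adds only $2\log G/n$ to $\eta^2$.

## 4. Theoretical issues

4.1. **Optimality among fast tests.** The randomized exponential time hypothesis (ETH) states that, for some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta N})$.

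**Theorem 4.** *Let $K=K(n)\le n$ be computable in time polynomial in $n$, and let $\epsilon>0$. Suppose that a randomized polynomial-time test has radius $(K/n)^{1/3}n^{-\epsilon}$ for all large $n$.*

*(a) If $K\ge n^\kappa$ for some $\kappa>0$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(b) If $K/\log n\to\infty$, then randomized ETH is false.*

*When $K\le n^{1/7}$, both conclusions hold even if level and power are required only for means in $[1,e^2]$.*

The range of $K$ in (b) is sharp, because the test of Theorem 2(a) runs in polynomial time when $K=O(\log n)$. Thus, under randomized ETH and for $K=n^{o(1)}$, the best polynomial-time radius is $n^{-1/2+o(1)}$ if $K=O(\log n)$ and $n^{-1/3+o(1)}$ if $K/\log n\to\infty$.

The exponent has a simple source. Suppose that a fraction $\gamma$ of cells leaves some common subtypes for rare ones, and that the means involved differ by about $\gamma$. Each rare subtype has about $n\gamma/K$ cells, so its mean is unresolved when $n\gamma^3\ll K$. The gene can be ED only if the gains of the rare subtypes pack exactly into the losses of the common ones. If they do not, $\rho$ is about $\gamma$.

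The difficulty is that many individually unresolved means could jointly reveal the packing. A reduction must produce the data without knowing that packing. Lemma 3 in Appendix D makes this possible.

4.2. **Posterior probabilities.** Theorem 4 also limits approximation of the score in [3]. Give $(\phi,\psi)$ the double Dirichlet prior used in the asymptotic analysis there. It draws a uniform partition and a uniform $\phi$, sets $\Psi_b=\Phi_b$ on the blocks, and draws the proportions of $\psi$ uniformly within blocks. Independently, give $\mu$ a uniform equality pattern, with block values of $q$ drawn independently from a fixed Beta law.

**Corollary 1.** *Under this prior, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates $P(\mathrm{ED}\mid X,y,z)$ within a factor $\exp(n^{1/3})$ on all inputs.*

## 5. Discussion

Pruning is the right response to the computational problem of [3], in the sense that one pruning rule attains the best exponent available to any fast test. Under the assumptions of Theorem 4, no valid fast test avoids the remaining loss, whether it uses pruning, sampling or relaxation. By (2), that loss is caused by rare subtypes.

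The results have limits. They concern the worst case over parameters, and Algorithm 1 has not been tuned for practical speed. We take $\sigma$ as known and the labels as given. If labels come from clustering, the probability of any clustering error must be added to the error bounds.

For large $K$, the hard instances have means that may be as large as $e^{2K}$. With bounded means and $K>n^{1/7}$, padding with empty subtypes still rules out radius $n^{-2/7-\epsilon}$, so a gap persists for $K\le n^{3/7-\delta}$. We have not determined the exact polynomial-time rate for bounded means when $K>n^{1/7}$.

## Appendix A

**Proof of Proposition 1.** Since $\sqrt q=\tanh u$, summing the negative binomial series gives

$$\sum_x\sqrt{F_\mu(x)F_{\mu'}(x)}=\cosh(u-u')^{-\sigma}.\tag{3}$$

Take an optimal $v$, which may be chosen nonnegative. By (3), replacing $u$ by $v$ changes $\theta$ by a squared distance of at most $\sigma$ times the movement. Next rescale $\psi$ within each block to have total $\Phi_b$, spreading the mass arbitrarily if $\Psi_b=0$. This lands in ED, at a squared distance equal to the imbalance. The triangle and Cauchy–Schwarz inequalities give $\rho^2\le(1+\sigma)D$.

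Conversely, let $\theta'\in\mathrm{ED}$, $H=H(\theta,\theta')$ and $a_k=\cosh(u_k-u'_k)^{-\sigma}$. We have $\phi_k+\phi_k'-2a_k\sqrt{\phi_k\phi'_k}\ge\phi_k(1-a_k^2)$, and likewise for $\psi$. Hence

$$\sum_kp_k\min\{1,(u_k-u'_k)^2\}\le CH^2.$$

Aggregation contracts Hellinger distance. So any partition $\pi$ with $\Phi'_b=\Psi'_b$ on all its blocks satisfies

$$\sum_{b\in\pi}I(b)\le2H^2.\tag{4}$$

Start from $\pi(u')$ with centers $u'_k$. Make each member of $E=\{k:|u_k-u_k'|>1\}$ a singleton centered at $u_k$. Such a singleton has imbalance at most $p_k$, and $I(b\setminus E)\le2I(b)+2\sum_{k\in b\cap E}p_k$. Therefore

$$D\le4H^2+3\sum_kp_k\min\{1,(u_k-u_k')^2\}\le C_0H^2.\qquad\square$$

We also use the following bounds for a block of mass $w=\Phi_b+\Psi_b>0$:

$$\frac{(\Phi_b-\Psi_b)^2}{2w}\le I(b)\le\frac{(\Phi_b-\Psi_b)^2}{w}.\tag{5}$$

**Proof of Theorem 1.** The first inequality is immediate. Subtypes with $p_k=0$ cost nothing and may be ignored. The vector $u$ is adjacent and has cost at most 2, so $D\le2$. Its cost is zero if $D=0$, so assume $D>0$.

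In an optimal partition, center each block at its best member $u_l$. This at most doubles the movement, as averaging over $l$ with weights $p_l$ shows. We obtain $v$ with values in $\{u_1,\dots,u_K\}$ and $\operatorname{cost}(v)\le2D$.

*Step 1: local radii.* Fix $\lambda\ge2$. Put $\ell_k=|u_k-v_k|$ and $J_k=(u_k-3\ell_k,u_k+3\ell_k)$, and define

$$W(x,r)=\sum_{k:\,|v_k-x|\le r}p_k,\qquad T(x,r)=\sum_{k:\,[x-r,x+r]\subset J_k}p_k .$$

Both are right-continuous step functions of $r\ge0$. The first increases and the second decreases to zero. So $r(x)=\min\{r:W(x,r)\ge\lambda T(x,r)\}$ exists.

If $r(v_l)>r>0$, then $1<\lambda T(v_l,r)/W(v_l,r)$. Hence

$$\sum_{l:\,r(v_l)>r}p_l\le\lambda\sum_kp_k\sum_{l:\,[v_l-r,v_l+r]\subset J_k}\frac{p_l}{W(v_l,r)}.$$

The inner sum is empty unless $|J_k|>2r$. In that case its points $v_l$ lie in an interval of length $|J_k|-2r$, which is covered by at most $|J_k|/r$ intervals of length $r$. Each of these contributes at most 1. Multiplying by $2r$ and integrating over $r$ gives

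$$\sum_lp_l\,r(v_l)^2\le\lambda\sum_kp_k|J_k|^2=36\lambda\sum_kp_k\ell_k^2.\tag{6}$$

*Step 2: merging.* Scan the distinct values of $v$ in increasing order of $r(\cdot)$. Keep $x$ if it is more than $2r(x)$ from every value already kept. Let $M$ be the set kept. Each $v_l$ is within $2r(v_l)$ of $M$, and distinct $m,m'\in M$ satisfy

$$|m-m'|>2\max\{r(m),r(m')\}.\tag{7}$$

Let $v'_k$ be the point of $M$ nearest $v_k$, with ties broken to the left. Blocks have only been merged, so imbalance has not increased. By (6), the movement of $v'$ is at most $(2+288\lambda)\sum_kp_k\ell_k^2$. By (7), the block centered at $m$ has mass

$$w_m\ge W(m,r(m))\ge\lambda T(m,r(m)).\tag{8}$$

*Step 3: repair.* Suppose that a center other than $m=v'_k$ lies in the closed interval between $m$ and $u_k$. Reassign $k$ to the center $m'$ in that interval nearest to $u_k$. Doing this for all such $k$ gives an adjacent vector and does not increase movement.

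Consider one reassignment, say with $m<m'\le u_k$. Since $v_k\le(m+m')/2$, we have $\ell_k\ge(u_k-m)/2$. Thus $m$ and $m'$ are within $2\ell_k$ of $u_k$, and (7) gives $r(m),r(m')<\ell_k$. So $k$ is counted in both $T(m,r(m))$ and $T(m',r(m'))$.

By (8), the total mass entering or leaving the block at $m$ is therefore at most $w_m/\lambda$. If $b$ is that block before repair, then by (5) its new imbalance is at most

$$\frac{(|\Phi_b-\Psi_b|+w_m/\lambda)^2}{w_m/2}\le8I(b)+\frac{4w_m}{\lambda^2}.$$

Since $\sum_mw_m=2$, we obtain $D^*\le578\lambda D+8\lambda^{-2}$. Take $\lambda=2(2/D)^{1/3}$. $\square$

## Appendix B

**Lemma 1.** *Each of the events $E_1=\{H(\hat\theta,\theta)\le\eta\}$ and $E_2=\{\max_k|\hat u_k-u_k|\le\hat\Delta\}$ has probability at least $1-\alpha/2$.*

*Proof.* Put $Z_k=t_k\mathrm{KL}(F_{\hat\mu_k}\|F_{\mu_k})$. Given the labels, these variables are independent, and Chernoff's bound gives $P(Z_k>x\mid z)\le2e^{-x}$. Jensen's inequality and (3) give $Z_k\ge2\sigma t_k\log\cosh(\hat u_k-u_k)$. A union bound proves the claim for $E_2$.

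The tail bound also gives $E(e^{Z_k/2}\mid z)\le3$. Agrawal[19] proves that multinomial frequencies on $K$ categories satisfy $E\exp\{sn\,\mathrm{KL}(\hat\phi\|\phi)\}\le(1-s)^{-(K-1)}$ for $0\le s<1$. By the chain rule for relative entropy,

$$nH^2(\hat\theta,\theta)\le n\mathrm{KL}(\hat\phi\|\phi)+n\mathrm{KL}(\hat\psi\|\psi)+\sum_kZ_k.$$

Hence $E\exp(nH^2/2)\le12^K<e^{5K/2}$, and Markov's inequality applies. $\square$

**Proof of Theorem 2(a).** On $E_1$ we have $|\rho(\hat\theta)-\rho(\theta)|\le\eta$. Proposition 1 then gives both level and power. The minimum (1) is additive over blocks, so it can be computed by recursion over the $3^K$ pairs of nested subsets. $\square$

**Proof of Theorem 3.** *Level.* Let $\theta\in\mathrm{ED}$ and assume $E_1\cap E_2$. Proposition 1 and Theorem 1 give $D^*(\hat\theta)\le1500(C_0\eta^2)^{2/3}$.

If $\hat\Delta<\infty$, choose a maximal $M\subseteq\{\hat u_k\}$ whose gaps exceed $2\hat\Delta$. Let $v_k$ be the point of $M$ nearest the true $u_k$, with ties broken to the left. Then $|v_k-\hat u_k|\le4\hat\Delta$. The vector $v$ is adjacent for $\hat\theta$, since another center between $v_k$ and $\hat u_k$ would force $|\hat u_k-u_k|>\hat\Delta$. Its blocks are unions of blocks of $\pi(\mu)$, so (4) bounds its empirical imbalance by $2\eta^2$. Thus $D^*(\hat\theta)\le32\hat\Delta^2+2\eta^2$, and the test accepts.

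*Power.* On $E_1$, if $\rho\ge\eta$, then $D^*(\hat\theta)\ge(\rho-\eta)^2/(1+\sigma)$. Since $\rho\le2$, the condition $\rho\ge C\eta^{2/3}$ forces $\eta\le1$, and the first claim follows.

Similarly, (2) forces $n\min_kp_k\ge(C^2/4)\log K$. For large $C$, Chernoff's bound then gives $t_k\ge np_k/2$ for all $k$ with probability at least $0.975$. As $K\le2/\min_kp_k$, both $\hat\Delta^2$ and $\eta^2$ are $O(\log K/(n\min_kp_k))$ on this event. The second claim follows.

*Time.* Process centers from left to right. A state records the current center $m$ and two counts: the cells from each condition assigned to $m$ by subtypes with $\hat u_k\le m$. There are $O(Kn^2)$ states.

A transition chooses the next center $m'$ and divides the subtypes strictly between $m$ and $m'$. For each pair $(m,m')$, a knapsack recursion with $O(Kn^2)$ steps tabulates the least movement for each pair of cell counts sent to $m$. Those counts complete the block at $m$, which determines its imbalance and the next state. Subtypes outside the range of the centers go to the nearest extreme center.

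Each state has $O(Kn^2)$ transitions, giving $O(K^2n^4)$ operations in all. It suffices to evaluate the statistic and threshold to accuracy $n^{-2}$ and raise the threshold by $1/n$, so the bit complexity is polynomial too. $\square$

## Appendix C

**Lemma 2.** *Let $V,V'$ be random vectors with entries in $[0,1]$ and equal mixed moments of total degree at most $d$. Let $\mu_0,\Delta>0$ and $A\ge1$ satisfy $A\Delta^2\le1/2$. Given $V$, draw $t_k$ independent counts from $F_{\mu_0(1+\Delta V_k)}$ for each $k$, and do the same for $V'$. With $T=\sum_kt_k$, the two marginal laws of the counts are within total variation distance*

$$A^{-(d+1)/2}\exp(\sigma TA\Delta^2).$$

*If $T\sim\mathrm{Binomial}(n,w)$ and $nwA\Delta^2\le1$, this bound has expectation at most $CA^{-(d+1)/2}$.*

*Proof.* Let $\mathcal L_v$ be the likelihood ratio of $v$ against $v=0$. Summing the negative binomial series gives

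$$E_0\,\mathcal L_v\mathcal L_{v'}=\prod_k\Big(1-\frac{\mu_0}{\mu_0+\sigma}\Delta^2v_kv'_k\Big)^{-\sigma t_k}=\sum_{\mathbf j}c_{\mathbf j}\,v^{\mathbf j}v'^{\mathbf j},$$

a sum over multi-indices with $c_{\mathbf j}\ge0$. The squared $L^2$ distance between the two averaged likelihood ratios is therefore

$$\sum_{\mathbf j}c_{\mathbf j}(EV^{\mathbf j}-EV'^{\mathbf j})^2\le\sum_{|\mathbf j|>d}c_{\mathbf j}\le A^{-(d+1)}(1-A\Delta^2)^{-\sigma T}.$$

Take square roots and use $-\log(1-x)\le2x$ for $0\le x\le1/2$. The last claim follows from $Ee^{sT}\le\exp\{nw(e^s-1)\}$. $\square$

We apply the lemma to random permutations. If two lists of the same length have equal power sums through degree $d$, their uniformly permuted versions have equal mixed moments through degree $d$. This is because each such moment is a symmetric polynomial of degree at most $d$ in the list.

**Proof of Theorem 2(b) and (c).** We begin with a bound on $\rho$. Suppose that every subtype occurs in at most one condition, and that subtypes from different conditions satisfy $|u_k-u_l|\ge g$, where $g\le1$. Then each block costs at least $\frac{g^2}4\min(\Phi_b,\Psi_b)+I(b)\ge\frac{g^2}8\Phi_b$. Hence

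$$\rho\ge cg.\tag{9}$$

(b) Let $d=\lceil2\log_2K\rceil$. Choose an integer $Q=O(d^2\log d)$ with $2^Q>\prod_{l=0}^d(Q^{l+1}+1)$. Two distinct subsets of $\{1,\dots,Q\}$ then have equal power sums of degrees $0,\dots,d$. Removing their intersection leaves disjoint sets $U,U'$ with the same property and a common size $s\ge1$.

Form $B=\lfloor K/(2s)\rfloor$ groups. Each has $s$ subtypes occurring only in condition 1 and $s$ occurring only in condition 2, all with probability $1/(Bs)$. Unused subtypes have probability zero. A subtype at position $x$ has mean $1+\Delta x/Q$, where $\Delta^2=B/(8n)$.

In each group, the condition-1 subtypes occupy $U$. Independently across groups, the condition-2 subtypes occupy a random ordering of $U$ under the null prior, and of $U'$ under the alternative prior. The null prior is supported on ED. By (9), every alternative has

$$\rho\ge c\Delta/Q\ge c\,(K/n)^{1/2}Q^{-3/2}\ge c\,(K/n)^{1/2}/\log^4K.$$

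The labels have the same law under both priors. Conditioning on them and applying Lemma 2 to each group with $A=4$, we find that the data laws are within $CB2^{-d}<1/2$ for $K\ge K_0$. No test can then have both error probabilities at most $0.05$.

(c) Let $s=\max\{1,\lceil\log n\rceil-1\}$. Use subtypes $j=0,\dots,s$ with means $1+\Delta j/s$. Give probability $2^{1-s}\binom sj$ to even $j$ in condition 1, and to odd $j$ in condition 2. The two mixing laws have equal moments through degree $s-1$.

Apply Lemma 2 with $T=1$ and $A=1/(2\Delta^2)$. The two laws of a single count are within $C(2\Delta^2)^{s/2}\le1/(2n)$ if $\Delta$ is a small enough constant. So the law of $(X,y)$ is within $1/2$ of its law at the null point $(\phi,\phi,\mu)$. Yet (9) gives $\rho\ge c/\log n$. $\square$

## Appendix D

An instance of *exact cover* consists of $N$ three-element subsets of a ground set, and asks whether some of them partition it. We may assume that every element lies in some triple. The problem is NP-complete[17].

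Under randomized ETH it has no $2^{o(N)}$ algorithm. Indeed, the sparsification lemma[20] rules out time subexponential in the number of clauses for 3-SAT, and the reduction in [17, §3.1.2] can be made linear in size by a standard device. Size each truth-setting component by its variable's number of occurrences. In place of garbage collection, take three copies of the construction and join the three copies of each literal element in a triple.

An *exact packing* assigns items to bins so that the sizes in every bin sum to its capacity.

**Lemma 3.** *Fix $d\ge1$. From an exact cover instance one can construct, in polynomial time:*

- *an integer $Q$ with $N\le Q\le C_dN^{C_d}$;*
- *bins $\nu$ with positive integer capacities $S_\nu$ and distinct positions $x_\nu\in\{1,\dots,Q\}$;*
- *items $k$, divided into types, with positive integer sizes $s_k$ that depend only on type, and with decoy positions in $\{1,\dots,Q\}$.*

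*There are at most $C_dN$ bins and items, and $S:=\sum_\nu S_\nu=\sum_ks_k\le Q$. Moreover:*

*(i) If an exact packing exists, then an exact cover exists.*

*(ii) If an exact cover exists, then there is an exact packing in which, for each type, the positions of the items' bins and the decoy positions have equal power sums through degree $d$.*

*Proof.* *Three vectors.* Let $m=2^{d+1}$. For $j=1,\dots,m$, let $\tau_j$ be $+1$ or $-1$ according as $j-1$ has an even or odd binary digit sum. Let $w_j=(-1)^{j+1}\binom{d+1}j$. There is an integer vector $a$ such that every polynomial $f$ of degree at most $d$ satisfies

$$\sum_j\tau_jf(j)=0,\qquad\sum_jw_jf(j)=f(0),\qquad\sum_ja_jf(j)=0,\tag{10}$$

and such that $\sum_ja_j\zeta_j\ne0$ for every nonconstant $\zeta\in\{\pm1\}^m$.

The first two identities are finite differences of order $d+1$. To find $a$, note that a nonconstant sign vector is not of the form $(f(j))_j$, since $f^2-1$ would have $m>2d$ roots. Each such vector therefore excludes only a proper subspace of the rational solutions of the third identity. Choose $a$ outside these finitely many subspaces. Let $L=\max_j\max(|a_j|,|w_j|)$.

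*Bins and pools.* For each triple $i\le N$ and each $j\le m$, make a bin $\nu=(i,j)$ at position $x_\nu=j(mN+i)$. These positions are distinct because $1\le ji\le mN$.

Items belong to pools. Pool $P$ has a demand $n_{P\nu}\ge0$ at each bin and an excess $\beta_P$, as listed below. Here $N_e$ is the number of triples containing element $e$, and unlisted demands are zero.

| Pool | Demand | Excess $\beta_P$ |
|---|---|---|
| $E_i$, for each triple $i$ | $1$ at $(i,j)$ | $0$ |
| $R_i^\pm$, for each triple $i$ | $L\pm\tau_ja_j$ at $(i,j)$ | $0$ |
| $W_e^\pm$, for each element $e$ | $L\pm\tau_jw_j$ at $(i,j)$, for $i\ni e$ | $\pm(2-N_e)$ |

There are at most $9N$ pools, and each bin has total demand $h=8L+1$.

For $\xi\in\{\pm1\}^N$, give bin $(i,j)$ the sign $\chi_\nu=\xi_i\tau_j$. Apply (10) to the polynomial $j\mapsto f(j(mN+i))$. This gives

$$\sum_\nu n_{P\nu}\chi_\nu f(x_\nu)=\beta_Pf(0)\qquad(\deg f\le d).\tag{11}$$

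For $E_i$ and $R_i^\pm$, this holds for every $\xi$. For $W_e^\pm$, it holds whenever exactly one triple containing $e$ has $\xi_i=+1$.

*Items and decoys.* Separately for each pool $P$, choose a $\xi$ for which (11) holds. This is easy, because at most one element's constraint is involved. For each bin $\nu$, create $n_{P\nu}$ items of pool $P$ with sign $\chi_\nu$ and decoy position $x_\nu$. A type is a pair (pool, sign). By (11), the sum of $f$ over the decoy positions of type $(P,\pm)$ is

$$\tfrac12\sum_\nu n_{P\nu}f(x_\nu)\pm\tfrac12\beta_Pf(0),\tag{12}$$

whichever admissible $\xi$ was chosen. In particular, the signs in pool $P$ sum to $\beta_P$.

*Sizes.* Number the pools $P=1,2,\dots$, and put

$$Y=4h(9N)^h,\qquad G_P=Y^{h+1}+\sum_{l=1}^hP^lY^l.$$

Let $g_P=-(h-1)$ for the pools $E_i$, and $g_P=1$ otherwise. Type $(P,\pm)$ has size $G_P\pm g_P$, and bin $\nu$ has capacity $S_\nu=\sum_Pn_{P\nu}G_P$. Total size equals total capacity because $\sum_P\beta_Pg_P=0$. Let $Q$ be the larger of $S$ and the largest position. The stated bounds hold because $m$ and $h$ depend only on $d$.

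*Proof of (ii).* Let $\xi$ be $+1$ exactly on the triples of a cover, so that (11) holds for all pools at once. Put $n_{P\nu}$ items of type $(P,\chi_\nu)$ in bin $\nu$, for every $P$. The terms $g_P$ cancel within each bin, so each bin is filled exactly. Formula (12) with $f=1$ shows that the items are used up exactly. With general $f$ it gives the equality of power sums.

*Proof of (i).* All sizes and all $G_P$ lie in $\big(Y^{h+1},(1+\frac1{2h})Y^{h+1}\big]$. So an exactly filled bin holds $h$ items.

Subtracting its capacity from the sum of its sizes gives $\sum_{l=0}^h\delta_lY^l=0$. Here $\delta_0$ is the signed sum of the $g_P$. For $l\ge1$, $\delta_l$ is the difference between the $l$th power sums of the pool numbers present and the pool numbers demanded. These are integers with $|\delta_l|<Y$, so all of them vanish.

By Newton's identities, the bin holds exactly $n_{P\nu}$ items from each pool. One comes from a pool $E_i$ and $h-1$ come from other pools. So $\delta_0=0$ forces all of its items to have one sign, say $\chi_\nu$. Summing the signs in each pool gives $\sum_\nu n_{P\nu}\chi_\nu=\beta_P$.

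For $E_i$ this reads $\sum_j\chi_{(i,j)}=0$. For $R_i^+$ it then reads $\sum_ja_j\tau_j\chi_{(i,j)}=0$. By the choice of $a$, the sign $\tau_j\chi_{(i,j)}$ equals a constant $\xi_i$. Since $\sum_jw_j=1$, the equation for $W_e^+$ becomes $\sum_{i\ni e}\xi_i=2-N_e$. Thus the triples with $\xi_i=+1$ form an exact cover. $\square$

## Appendix E

**Proof of Theorem 4.** Decreasing $\epsilon$ if necessary, take it rational. Apply Lemma 3 with $d=\lceil4/\epsilon\rceil$ to an instance with $N$ triples, $N$ large. Let $K_1$ be the number of bins and items, so that $K_1\le2Q$.

Choose the least $n$ such that $K(n)\ge K_1$ and $A:=n^{\epsilon/2}\ge Q^3$. Then $n=N^{O(1)}$ in case (a), and $n=2^{o(N)}$ in case (b). It suffices to decide the instance with bounded error in time polynomial in $n$.

Let $B=\lfloor K/K_1\rfloor$, and let $\gamma$ be the largest power of $1/4$ not exceeding $(B/n)^{1/3}/A$.

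*The parameter.* Take $B$ copies of the packing instance, indexed by $g=0,\dots,B-1$. Each bin and each item of each copy is a subtype, with

$$\text{bins: }\ \phi_\nu=\frac{S_\nu}{BS},\quad\psi_\nu=\frac{(1-\gamma)S_\nu}{BS};\qquad\text{items: }\ \phi_k=0,\quad\psi_k=\frac{\gamma s_k}{BS}.$$

Remaining subtypes have probability zero and mean 1, and are ignored below. A subtype at position $x$ in copy $g$ has mean

$$(1+\sqrt\gamma)^{2g}(1+\gamma x/Q).$$

Bins take their own positions. Items take the decoy positions, permuted uniformly and independently within each type and copy. All means lie in $[1,e^{2B\sqrt\gamma}]$. If $K\le n^{1/7}$, then $B\sqrt\gamma\le K^{7/6}n^{-1/6}\le1$, so they lie in $[1,e^2]$.

The reduction draws this parameter, simulates the data, and declares that a cover exists if the test accepts. The parameters are rationals with polynomially many bits. The data can therefore be generated to total variation error $o(1)$ in polynomial time, for instance by rejection sampling, with $F_\mu$ evaluated through Stirling's series.

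*Case 1: a cover exists.* Define a second prior by replacing the decoy positions with those of the packing in Lemma 3(ii), again permuted within types and copies. Such permutations preserve exactness. Each item then shares the mean of its bin, and each resulting block has $\Phi_b=\Psi_b$. So this prior is supported on ED.

The two priors give the same law to the labels and to the counts from bin subtypes. Given the labels, the copies are independent. Within a copy, the item positions have equal mixed moments through degree $d$ under the two priors, and the number of item cells is $\mathrm{Binomial}(n,\gamma/B)$.

We have $A\gamma^2\le1/2$ and $n(\gamma/B)A\gamma^2\le1$. By Lemma 2 with $\Delta=\gamma$, the two data laws are within

$$CBA^{-(d+1)/2}\le Cn^{-\epsilon/4}.$$

The test therefore rejects the simulated data with probability at most $0.05+o(1)$.

*Case 2: no cover exists.* We bound $\operatorname{cost}(v)$ from below, for every $v$ and every realization of the parameter. For $\mu\ge1$, the derivative $du/d\log\mu=\sqrt q/2$ is bounded below. So there is $c_1>0$ such that, on the $u$ scale, distinct bins are at least $2c_1\gamma/Q$ apart, and subtypes in different copies are at least $2c_1\sqrt\gamma$ apart.

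Call a bin *displaced* if $|u_\nu-v_\nu|\ge c_1\gamma/Q$, and an item displaced if $|u_k-v_k|\ge c_1\sqrt\gamma$. Bins have mass at least $1/(BQ)$ and items at least $\gamma/(BQ)$. So each displaced subtype costs at least $c_1^2\gamma^2/(BQ^3)$. If at least $B/4$ are displaced, then $\operatorname{cost}(v)\ge c\gamma^2/Q^3$.

Suppose that fewer are displaced. The undisplaced members of a block come from one copy and include at most one bin. Call a copy *spoiled* if one of its bins is displaced or shares a block with a displaced subtype. Each displaced subtype accounts for at most two spoiled copies: its own, and that of the undisplaced bin in its block. So at least $B/2$ copies are unspoiled.

In an unspoiled copy, each bin's block consists of that bin and some items of the copy. These items cannot fill every bin exactly. Since total size equals total capacity, that would be an exact packing, contrary to Lemma 3(i). So some block has $|\Phi_b-\Psi_b|\ge\gamma/(BQ)$ and mass at most $2/B$. By (5), its imbalance is at least $\gamma^2/(4BQ^2)$. Summing over unspoiled copies again gives $\operatorname{cost}(v)\ge c\gamma^2/Q^3$.

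Now use Proposition 1, $B\ge K/(4Q)$ and $n^{\epsilon/2}\ge Q^3$. For large $N$,

$$\rho\ge c\gamma Q^{-3/2}\ge c\,(K/n)^{1/3}n^{-\epsilon/2}Q^{-11/6}\ge(K/n)^{1/3}n^{-\epsilon}.$$

The test therefore rejects with probability at least $0.95-o(1)$, and the reduction decides exact cover. $\square$

**Proof of Corollary 1.** Constants may now depend on the Beta law. Take $K=\lfloor n^{1/7}\rfloor$ and $r=(K/n)^{1/3}n^{-1/100}$, so that $nr^2\ge n^{0.4}$ for large $n$. Let the true parameter $\theta_0$ have means in $[1,e^2]$. For a set $U$ of parameters, let $R(U)$ be the prior integral over $U$ of the likelihood ratio against $\theta_0$. The posterior probability of ED is $R(\mathrm{ED})/R(\Theta)$, where $\Theta$ is the whole parameter space.

Let $U$ be the set on which, coordinatewise,

$$\phi\ge(1-\tfrac1n)\phi_0,\qquad\psi\ge(1-\tfrac1n)^2\psi_0,\qquad q_0\le q\le q_0+\tfrac1n(1-q_0).$$

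On $U$ the likelihood ratio is at least $(1-1/n)^{2n(2+\sigma)}\ge c$, whatever the data.

A uniform vector on a $j$-dimensional simplex dominates $(1-1/n)$ times a given probability vector with probability $n^{-j}$. Each partition has prior weight at least $n^{-K}$. Use $\pi(\mu_0)$ as the pattern of means. Use it also as the double Dirichlet partition if $\theta_0\in\mathrm{ED}$, and use the one-block partition otherwise. This shows that $U$ has prior mass at least $n^{-CK}$, and that the same holds for $U\cap\mathrm{ED}$ if $\theta_0\in\mathrm{ED}$.

Suppose that $\theta_0\in\mathrm{ED}$. Since $E_{\theta_0}R(\Theta)\le1$, the posterior probability of ED is at least $n^{-CK}$ with probability at least $0.99$.

Suppose instead that $\rho(\theta_0)\ge r$. Take the test of Theorem 2(a) with $\alpha=\exp(-cnr^2)$ and $c$ small. It rejects with probability $1-o(1)$, and

$$E_{\theta_0}\big[R(\mathrm{ED})\,1\{\text{reject}\}\big]\le\sup_{\theta\in\mathrm{ED}}P_\theta(\text{reject})\le\alpha.$$

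So the posterior probability of ED is at most $n^{CK}\exp(-cn^{0.4})$ with probability at least $0.98$.

Given an approximation algorithm with factor $\exp(n^{1/3})$, reduce its failure probability to $0.01$ by taking a median of repeated runs. Rejecting when its output is below $\exp(-n^{0.35})$ gives a polynomial-time test of radius $r$ for means in $[1,e^2]$. Theorem 4(a) then gives $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$
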